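# Factorwise lower bounds and minimax rates for the Bigraphical and tensor graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Data arranged in a matrix or a tensor are often dependent along every axis. The Bigraphical Lasso and the tensor graphical Lasso (TeraLasso) describe such data by a precision matrix that is a Kronecker sum of sparse factors. With $n$ replicates, mode $k$ supplies $nm_k$ fibers of length $d_k$. The error bounds of Zhou and Greenewald, however, are governed by the smallest of these counts, $N=nm_{\min}$. We ask how far those bounds can be improved for an individual factor.

Assume that the tensor order and the graph degrees are bounded, and that the spectrum is bounded away from zero and infinity. Normalize factor $k$ by making the other factors traceless. For every $n\ge1$, we prove that its minimax risk, in both the operator norm and the normalized Frobenius norm, is at least a constant times
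$$
\min\Big\{1,\ \sqrt{\frac{\log(ed_k)}{nm_k}}+\frac1N+\Big(\frac{\log(ed_{\max})}{N}\Big)^{3/2}\Big\}.
$$
An estimator based on exhaustive search attains this rate for subgaussian data when $n\ge3$, and comes within a logarithmic factor when $n\le2$. The second term is caused by an undetectable matching in the longest mode, and it applies to the off-diagonal entries alone. The third is caused by triangles of undetectable sign, and we prove it through the diagonal. We also give an example in which TeraLasso, with penalties of the usual size, has error of order $\sqrt{\log(d_{\max})/N}$ on the edges of a short mode.

## 1 Introduction

Measurements indexed by several coordinates, such as subjects and traits, or sites, times and trials, rarely have an axis along which they are independent. The axes also tend to differ greatly in length. A study may record a few traits on very many related individuals, with the graph among the traits as the object of interest. It then matters how much the unknown dependence along the long axis costs.

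In the Kronecker product model, the expected Gram matrix of each mode is proportional to the covariance factor of that mode. The other modes enter through a single scalar, a fact used by the Gemini estimators [17]. The Bigraphical Lasso [10] and its tensor extension TeraLasso [6] use the Cartesian product of graphs instead, so that the precision matrix is a Kronecker sum. The joint graph is sparser, but the modes interact in a more complicated way.

Consider $n$ independent tensors of size $d_1\times\dots\times d_L$. Order the modes so that $d_1=d_{\max}$, and put
$$
p=\prod_l d_l,\qquad m_k=p/d_k,\qquad N=nm_1=nm_{\min}.
$$
Zhou and Greenewald [18] regard $nm_k$ as the effective sample size for mode $k$. Suppose that $L$ is fixed, the spectrum is bounded, and the precision matrix $\Omega$ has $s$ nonzero off-diagonal entries. Their main theorem then gives
$$
\|\widehat\Omega-\Omega\|_F\lesssim\sqrt{\frac{s\log p+p}{N}}
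\qquad\text{when}\qquad nm_{\min}^2\gtrsim s\log p+p. \tag{1}
$$
For graphs of bounded degree, (1) yields the normalized Frobenius error $\sqrt{\log p/N}$ for every factor, however short. The factorwise bound in [6] also depends on $m_{\min}$. The natural improvement would replace $m_{\min}$ by $m_k$ for factor $k$.

### 1.1 Contributions

We study this improvement for bounded order, degrees and spectrum.

- Theorem 2.2 gives a three-term lower bound for each factor, for all shapes and all $n$. It is sharp up to constants for $n\ge3$, and up to a factor $\log(ed_{\max})$ for $n\le2$.
- Theorem 2.3 shows that edges of a short mode with weight a small multiple of $1/N$ cannot be detected reliably, however many fibers that mode has.
- Corollary 2.4 identifies, for $n\ge3$, the aspect ratios at which $m_{\min}$ can be replaced by $m_k$.
- Theorem 2.5 shows that TeraLasso, with penalties of the size used in [18], does not allow this replacement, even where another estimator does.

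### 1.2 Definitions and notations

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The off-diagonal part of $B$ is $\operatorname{offd}(B)$, and $|B|_1=\sum_{ij}|B_{ij}|$. The extreme eigenvalues of a symmetric matrix are $\phi_{\min}$ and $\phi_{\max}$. Its *degree* is the largest number of nonzero off-diagonal entries in a row. A scalar added to a matrix means that multiple of the identity.

For a $d_k\times d_k$ matrix $B$, let $\iota_kB=I\otimes\dots\otimes B\otimes\dots\otimes I$, with $B$ in position $k$. For a $p\times p$ matrix $M$, let $\pi_kM$ be the average of its $m_k$ principal submatrices indexed by the mode-$k$ fibers. Thus
$$
\langle\iota_kB,M\rangle=m_k\langle B,\pi_kM\rangle .
$$
Put $\tau(M)=\operatorname{tr}(M)/p$. Let $\mathcal K$ be the space of Kronecker sums $\sum_l\iota_l\Psi_l$ of symmetric matrices, and let $P$ be the orthogonal projection onto $\mathcal K$.

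### 1.3 The model and the method

The vectorized observations are $x_i=\Sigma^{1/2}Z_i$, $i\le n$, where
$$
\Omega=\Sigma^{-1}=\Psi_1\oplus\dots\oplus\Psi_L\in\mathcal K .
$$
As in [18], the $Z_i$ are i.i.d. vectors with independent coordinates of mean zero, variance one and $\psi_2$ norm at most $C_0$. We take $C_0\ge2$, which includes the Gaussian case.

Let $\widehat S=n^{-1}\sum_ix_ix_i^T$, so that $\pi_k\widehat S$ is the mode-$k$ Gram matrix. The TeraLasso estimator $\widehat\Omega$ minimizes
$$
-\log\det\Omega'+\langle\widehat S,\Omega'\rangle+\sum_lm_l\rho_l\,|\operatorname{offd}(\pi_l\Omega')|_1 \tag{2}
$$
over positive definite $\Omega'\in\mathcal K$.

The factors are determined only up to multiples of the identity. Our target is the identifiable version
$$
\Theta_k=\pi_k\Omega ,
$$
which equals $\Psi_k$ when the other factors are traceless. In every representation, $\operatorname{offd}(\Theta_k)=\operatorname{offd}(\Psi_k)$. We allow $d_k=1$, in which case $\Theta_k$ is the scalar $\tau(\Omega)$.

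**More notation.** Put
$$
\theta_k=\sqrt{\frac{\log(ed_k)}{nm_k}},\qquad\theta=\theta_1 .
$$
Then $(np)^{-1/2}\le\theta_k\le\theta$. Total variation distance is denoted by $\mathrm{TV}$.

**Organization.** Section 2 states the results and discusses earlier work. Section 3 presents the two constructions behind the lower bounds, and Section 4 analyzes them. Section 5 proves the minimax theorems. Section 6 contains the remaining proofs.

## 2 Theory

### 2.1 The projection perspective

Move mode $k$ to the front and merge the other modes. Then $\Omega=\Theta_k\oplus A_k$, where $A_k$ is a traceless $m_k\times m_k$ matrix. For a symmetric $m\times m$ matrix $A$, define
$$
g_A(\lambda)=m^{-1}\operatorname{tr}(\lambda+A)^{-1}.
$$

**Lemma 2.1 (Projection lemma).** The map $\iota_k\pi_k$ is an orthogonal projection, and $\|\pi_kM\|_2\le\|M\|_2$. For $Y\in\mathcal K$,
$$
Y=\sum_l\iota_l\pi_lY-(L-1)\tau(Y)I,\qquad\text{so}\qquad\|Y\|_2\le2L\max_l\|\pi_lY\|_2. \tag{3}
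$$
Moreover,
$$
\mathbb E\,\pi_k\widehat S=\pi_k\Sigma=g_{A_k}(\Theta_k). \tag{4}
$$

*Proof.* The first two claims follow from the definition of $\pi_k$. The identity in (3) holds for $Y=\iota_kB$, because $\pi_l\iota_kB=(\operatorname{tr}B/d_k)I$ for $l\ne k$, and it extends by linearity. For (4), diagonalize $A_k$. Then $\Sigma$ has one block $(\Theta_k+a)^{-1}$ for each eigenvalue $a$ of $A_k$. ∎

**Discussion.** By (4), the Gram matrix shows $\Theta_k$ through an unknown nonlinear function. That function is determined by the spectrum of the other modes. Edges in those modes that are too weak to be found can still change it.

### 2.2 The main results

Fix $L\ge2$, $D\ge2$ and $K\ge2$. Let $\mathcal F$ be the set of $\Omega\in\mathcal K$ satisfying the following assumptions.

- **(A1)** Every factor has degree at most $D$.
- **(A2)** The spectrum of $\Omega$ lies in $[1/K,K]$.

Constants $c,C>0$ depend only on $L,D,K,C_0$ and may change from line to line. No relation among $n,d_1,\dots,d_L$ is assumed. Define
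$$
r_k=\min\{1,\ \theta_k+N^{-1}+\theta^3\}.
$$

**Theorem 2.2 (Main result).** Let $k\le L$.

(a) For every $n\ge1$, with Gaussian data,
$$
\inf_{\widehat\Theta}\sup_{\Omega\in\mathcal F}\ \mathbb E\,d_k^{-1/2}\|\widehat\Theta-\Theta_k\|_F\ge c\,r_k .
$$

(b) If $n\ge3$, there is an estimator, depending on $D$ and $K$, such that for every subgaussian law in Section 1.3,
$$
\sup_{\Omega\in\mathcal F}\mathbb E\|\widehat\Theta_k-\Theta_k\|_2\le C\,r_k .
$$

(c) If $n\le2$, statement (b) holds with $r_k$ replaced by $\min\{1,\theta_k+\theta^2\}$, which is at most $r_k\log(ed_1)$.

Since $d_k^{-1/2}\|\cdot\|_F\le\|\cdot\|_2$, parts (a) and (b) give the minimax rate in both norms. The first two terms of $r_k$ are already forced by the edges, which need no normalization.

**Theorem 2.3 (Edges).** Let $n\ge1$ and $d_k\ge2$. With Gaussian data,
$$
\inf_{\widehat\Psi}\sup_{\Omega\in\mathcal F}\ \mathbb E\,d_k^{-1/2}\|\operatorname{offd}(\widehat\Psi-\Psi_k)\|_F\ge c\min\{1,\theta_k+N^{-1}\}.
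$$
This is the minimax rate when $n\ge3$ and $\log(ed_1)\le N^{1/3}$.

If $k\neq1$ and $d_k\ge3$, then every test of $\Psi_{k,13}=0$ against $|\Psi_{k,13}|\ge1/(6200N)$ has worst-case error probabilities over $\mathcal F$ that sum to at least $3/4$.

**Summary.** The term $\theta_k$ is the usual rate for $nm_k$ independent vectors. The other two terms are the cost of not knowing the graph of the longest mode.

To see their effect, take $L=2$ and $k=2$, fix $n\ge3$ and $d_2$, and let $d_1$ grow. Here $N=nd_2$, and the minimax risk passes through four regimes.

| Range of $d_1$ | Order of the risk for $\Theta_2$ |
|---|---|
| $d_1\lesssim Nd_2\log(ed_2)$ | $\sqrt{\log(ed_2)/(nd_1)}$ |
| larger $d_1$, with $\log d_1\lesssim N^{1/3}$ | $1/N$ |
| $N^{1/3}\lesssim\log d_1\lesssim N$ | $(\log d_1/N)^{3/2}$ |
| $\log d_1\gtrsim N$ | $1$ |

Additional fibers first help, then stop helping, and finally make the worst case harder. For every $n$, uniformly consistent estimation of any one $\Theta_k$, or even of the number $\tau(\Omega)$, requires $nm_{\min}/\log(ed_{\max})\to\infty$.

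**Corollary 2.4 (Dependence on the aspect ratio).** Let $n\ge3$ and $k\ne1$, and consider a sequence of problems with $\theta_k\to0$. The minimax risk for $\Theta_k$ is $O(\theta_k)$ if and only if
$$
\frac{d_{\max}}{nm_{\min}}=O\big(d_k\log(ed_k)\big). \tag{5}
$$

### 2.3 Skewed tensors and the TeraLasso estimator

The sample size condition in (1) implies $d_{\max}/(nm_{\min})=O(1)$. So for $n\ge3$, every factor can be estimated at its own rate $\theta_k$ in the range covered by (1). TeraLasso does not achieve this, because shrinking the edges of the long mode inflates the edges of the short mode.

**Theorem 2.5 (Bias across modes).** Let $k\ne1$, and let $d_1$ and $d_k$ be even. Let $M_1$ and $M_k$ be adjacency matrices of perfect matchings on these two modes, and put
$$
\Omega=I+\tfrac14(\iota_1M_1+\iota_kM_k).
$$
There are constants $\gamma_0,c_0>0$ for which the following holds, for all $n\ge1$ and subgaussian data. Suppose that $\rho_l\ge\gamma_0\sqrt{\log p/(nm_l)}$ for all $l$, and that $\rho:=\max_l\rho_l\le c_0$. Then, with probability at least $1-1/p$, we have $\|\widehat\Omega-\Omega\|_2\le C\rho$ and
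$$
\Big|\frac{\langle M_k,\widehat\Psi_k-\Psi_k\rangle}{d_k}-\frac{7\rho_1-65\rho_k}{72}\Big|\le C\Big(\rho^2+\sqrt{\frac{\log p}{np}}\Big). \tag{6}
$$
If in addition $\rho_l=\gamma\sqrt{\log p/(nm_l)}$ with a common $\gamma$, and $d_1\ge400d_k$, then on the same event
$$
d_k^{-1/2}\|\operatorname{offd}(\widehat\Psi_k-\Psi_k)\|_F\ge\frac{\gamma}{25}\sqrt{\frac{\log p}{nm_{\min}}} .
$$

The factorwise consequence of (1) is therefore sharp for this estimator. For example, take $L=2$, $n=3$ and $d_1=d_2^2$. The TeraLasso error on the short factor has order $\sqrt{\log d_2/d_2}$, while the minimax rate is $\sqrt{\log d_2}/d_2$.

### 2.4 Related work

The closest results are the upper bounds in [6, 18]. Lower bounds for the Kronecker product model appear in [5, 8]. I know of no published lower bound for Kronecker sums that quantifies the cost of the other modes. The phenomenon is related to the incidental parameter problem of Neyman and Scott [12], although here it affects every estimator.

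For ordinary graphical models of bounded degree, Ren, Sun, Zhang and Zhou [14] found a second-order term $\log p/n$ in the risk for a single entry. Fan, Rigollet and Wang [4] studied quadratic functionals of sparse covariance matrices. By analogy with [14], one might expect the cost of the other modes to be $\theta^2$. For $n\ge3$ and $\theta\le1$ it is $N^{-1}+\theta^3$, which can be of smaller order.

Several of our tools are borrowed.

- The second moment calculation for a hidden matching comes from work on correlated databases by K and Nazer [9] and by Elimelech and Huleihel [3]. We give a short version with unequal correlations. Han and Niles-Weed [7] study related permutation mixtures.
- The triangle argument uses Lindeberg replacement and the orthogonality of degenerate U-statistics.
- The estimator uses a second-order correction with sample splitting, in the tradition of [1, 15]. Spectral functionals without sparsity are treated in [11].
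- Polynomial approximation of functions of sparse matrices goes back at least to [2].
- The fixed point argument for Theorem 2.5 follows [13].

## 3 The new indistinguishability bounds

In this section and the next, the data are Gaussian. For a dimension $d$ and a permutation $\sigma$ of $\{1,\dots,h\}$, where $h=\lfloor d/2\rfloor$, let $M_\sigma$ be the $d\times d$ adjacency matrix of the matching with edges $\{i,h+\sigma(i)\}$.

**Lemma 3.1 (Hidden matching).** Let $k\ne1$, let $B$ be a symmetric $d_k\times d_k$ matrix with spectrum in $[3/4,5/4]$, and let $t^2=1/(100N)$. Let $\mathbb P$ be the law of the sample when
$$
\Omega=\iota_kB+t\,\iota_1M_\sigma
$$
and $\sigma$ is uniformly random. Let $\mathbb Q$ be its law when $\Omega=\iota_k(B-t^2B^{-1})$. Then $\mathrm{TV}(\mathbb P,\mathbb Q)\le1/4$.

For the second construction, put
$$
a^2=\min\Big\{\frac1{16},\frac{\log d_1}{12N}\Big\},\qquad\Gamma_\pm=I_3\pm a(\mathbf 1\mathbf 1^T-I_3).
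$$
Form a $d_1\times d_1$ block diagonal matrix from $\lfloor d_1/6\rfloor$ copies of $\Gamma_\pm$ and an identity block. Conjugate it by a uniformly random signed permutation matrix, and call the result $\Gamma$. Let $\mathbb P_\pm$ be the law of the sample when $\Omega=\iota_1(\Gamma^{-1})$.

**Lemma 3.2 (Hidden triangles).** There is an absolute constant $d_0$ such that $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$ whenever $d_1\ge d_0$. For such $d_1$, both priors are supported on $\mathcal F$, and $\tau(\Omega)$ takes a single value $\tau_\pm$ under each, with $\tau_--\tau_+\ge a^3$.

**Proof idea.** Collect all entries with mode-1 index $i$, over all replicates, into a slice $y_i\in\mathbb R^N$.

In Lemma 3.1, a matched slice has precision $B-t^2B^{-1}$ along mode $k$, by the Schur complement formula. Thus only the dependence within pairs separates the hypotheses, and it is invisible when $Nt^2$ is small.

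In Lemma 3.2, the correlations can be much larger, and their presence may be easy to detect. But the two hypotheses give the same law to every pair of slices. They differ only in the product of the signs around each triangle, and there are too many candidate triples for this to be seen. That product changes the third spectral moment.

## 4 Proof of Lemmas 3.1 and 3.2

### 4.1 Proof of Lemma 3.1

Rotate each slice to diagonalize $I_{N/d_k}\otimes B$, whose eigenvalues we call $b_1,\dots,b_N$. Given $\sigma$, the $j$th coordinates of a matched pair have precision matrix $\left(\begin{smallmatrix}b_j&t\\t&b_j\end{smallmatrix}\right)$, independently over $j$. Each has marginal precision $b_j-t^2/b_j$, exactly as under $\mathbb Q$. Their correlation is $\beta_j=-t/b_j$, and $|\beta_j|\le2t$.

Standardize the coordinates. By Mehler's formula, the likelihood ratio of a matched pair is
$$
\Lambda(y,y')=\sum_{\alpha\in\mathbb N_0^N}\beta^\alpha H_\alpha(y)H_\alpha(y'),
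$$
where the $H_\alpha$ are the orthonormal Hermite polynomials. Put $w_\alpha=\beta^{2\alpha}$. Then $w_0=1$ and
$$
\sum_{\alpha\ne0}w_\alpha=\prod_j(1-\beta_j^2)^{-1}-1\le(1-4Nt^2)^{-1}-1=\tfrac1{24}.
$$

Let $\Lambda_\sigma=\prod_{i\le h}\Lambda(y_i,y_{h+\sigma(i)})$. The union of two matchings splits into alternating cycles. Integrating around each cycle gives
$$
\mathbb E_{\mathbb Q}\Lambda_\sigma\Lambda_{\sigma'}=\prod_{O}\sum_\alpha w_\alpha^{|O|},
$$
where $O$ runs over the cycles of $\sigma^{-1}\sigma'$. By the cycle index formula, the average of this expression over $\sigma,\sigma'$ is the coefficient of $z^h$ in
$$
\exp\Big(\sum_{r\ge1}\frac{z^r}{r}\sum_\alpha w_\alpha^r\Big)=\frac1{1-z}\prod_{\alpha\ne0}\frac1{1-zw_\alpha}.
$$
That coefficient is at most $\prod_{\alpha\ne0}(1-w_\alpha)^{-1}\le24/23$. Hence the two laws of the first $2h$ slices have $\chi^2$ divergence at most $1/23$, and total variation distance at most $0.11$.

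If $d_1$ is odd, one further slice remains, independent of the others. Its two laws have Kullback–Leibler divergence
$$
\tfrac12\sum_j\big(-\beta_j^2-\log(1-\beta_j^2)\big)\le\tfrac12\sum_j\beta_j^4\le8Nt^4\le8\cdot10^{-4}.
$$
By Pinsker's inequality, this slice adds at most $0.02$ to the distance. ∎

### 4.2 Proof of Lemma 3.2

Write $d=d_1$ and $h=\lfloor d/6\rfloor$. The eigenvalues of $\Gamma_\pm$ are $1\pm2a$, $1\mp a$ and $1\mp a$. So $\Gamma^{-1}$ has degree at most two and spectrum in $[2/3,2]$. For $d\ge12$,
$$
\tau_--\tau_+=\frac hd\big(\operatorname{tr}\Gamma_-^{-1}-\operatorname{tr}\Gamma_+^{-1}\big)=\frac hd\cdot\frac{12a^3}{(1-4a^2)(1-a^2)}\ge a^3 .
$$

*One triangle.* Let $\nu=\mathcal N(0,I_N)$. Let $\nu_\pm$ be the law of the three slices of a triangle, averaged over the three random signs. Its density $f_\pm$ with respect to $\nu^{\otimes3}$ is symmetric in its arguments.

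Under either law, any two of the slices follow an equal mixture of the Gaussian laws with coordinatewise correlations $a$ and $-a$. Therefore $f=f_+-f_-$ satisfies
$$
\int f(y_1,y_2,y_3)\,d\nu(y_i)=0,\qquad i=1,2,3. \tag{7}
$$

For $|u|<1$, the squared likelihood ratio of $\mathcal N(0,1+u)$ to $\mathcal N(0,1)$ has mean $(1-u^2)^{-1/2}$ under the latter law. Diagonalizing $\Gamma_\pm$, and applying Jensen's inequality to the signs, we get
$$
\|f_\pm\|_{L^2}^2\le\big[(1-4a^2)(1-a^2)^2\big]^{-N/2}\le e^{6Na^2}\le\sqrt d .
$$
Thus $\|f\|_{L^2}\le2d^{1/4}$.

*One triangle among independent slices.* Put $v=d-3h+3\ge d/2$. Let $\mathbb Q_\pm$ be the law of $v$ slices in which a uniformly chosen triple has law $\nu_\pm$ and the rest are independent with law $\nu$. The difference of the two densities with respect to $\nu^{\otimes v}$ is
$$
\binom v3^{-1}\sum_{|I|=3}f(y_I).
$$
The summands are orthogonal. Indeed, if $I\ne I'$, we may integrate first over an index in $I\setminus I'$ and use (7). Hence
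$$
\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le\frac12\binom v3^{-1/2}\|f\|_{L^2}\le C'd^{-5/4},
$$
where $C'$ is an absolute constant.

*All triangles.* Let $\mathbb P^{(j)}$ be the law of $j$ triples drawn from $\nu_+$, $h-j$ triples drawn from $\nu_-$, and $d-3h$ slices drawn from $\nu$, all independent and then uniformly shuffled. Then $\mathbb P^{(0)}=\mathbb P_-$ and $\mathbb P^{(h)}=\mathbb P_+$.

Consider the operation that appends $j$ triples from $\nu_+$ and $h-1-j$ triples from $\nu_-$, and then shuffles. It sends $\mathbb Q_-$ to $\mathbb P^{(j)}$ and $\mathbb Q_+$ to $\mathbb P^{(j+1)}$, and it cannot increase total variation. Summing over $j$ gives
$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le C'hd^{-5/4}\le C'd^{-1/4}.
$$
This is at most $1/2$ for $d\ge d_0$. ∎

## 5 Proof of Theorems 2.2 and 2.3

### 5.1 Preliminary results

The following four lemmas are proved in Section 6.

**Lemma 5.1 (Concentration).** Let $\widehat S$ be computed from a fixed set of at least $n/5$ observations. For a fixed matrix $M$ and $t>0$,
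$$
\mathbb P\big(|\langle M,\widehat S-\Sigma\rangle|>t\big)\le2\exp\Big(-cn\min\Big\{\frac{t^2}{\|M\|_F^2},\frac t{\|M\|_2}\Big\}\Big).
$$
Consequently, $\mathbb E\langle M,\widehat S-\Sigma\rangle^2\le C\|M\|_F^2/n$. If $\theta_l\le1$, then $\mathbb E\|\pi_l(\widehat S-\Sigma)\|_{\max}^3\le C\theta_l^3$.

**Lemma 5.2 (Inversion in one mode).** Let $A$ be symmetric with eigenvalues $a_1,\dots,a_m$. Let $J$ be a compact interval with $J+a_j\subset[1/(2K),2K]$ for all $j$. For symmetric $B,B'$ with spectra in $J$, put
$$
\mathcal H(Y)=\frac1m\sum_j(B+a_j)^{-1}Y(B'+a_j)^{-1}.
$$

(a) For every $Y$, $\|Y\|_2\le C\|\mathcal H(Y)\|_2$.

(b) If $B$ and $B'$ have degree at most $D$, then $\|B-B'\|_2\le C\|g_A(B)-g_A(B')\|_{\max}$.

**Lemma 5.3 (Inversion in all modes).** For $\Omega,\Omega'\in\mathcal F$ with inverses $\Sigma,\Sigma'$,
$$
\|\Omega-\Omega'\|_2\le C\max_l\|\pi_l(\Sigma-\Sigma')\|_{\max}.
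$$

**Lemma 5.4 (Inverse information).** For $\Omega\in\mathcal F$, the operator $\mathcal I_\Omega(Y)=P(\Sigma Y\Sigma)$ is invertible on $\mathcal K$. The map $\mathcal G_\Omega=\mathcal I_\Omega^{-1}P$ is self-adjoint and satisfies
$$
\|\mathcal G_\Omega M\|_F\le K^2\|M\|_F,\qquad\|\mathcal G_\Omega M\|_2\le C\|M\|_2 .
$$

### 5.2 Proof of the lower bounds

Suppose that two priors give the target the fixed values $\Theta$ and $\Theta'$, and that the resulting laws of the data are within $1/2$ in total variation. By the triangle inequality, every estimator then has worst-case risk at least $\|\Theta-\Theta'\|/4$, in any seminorm. We call this the two-point bound. It suffices to obtain each term of $r_k$ separately.

*The term $\theta_k$.* For $\Omega,\Omega'\in\mathcal F$, the Kullback–Leibler divergence between the laws of the samples is at most
$$
\tfrac n2\langle\Omega'-\Omega,\Sigma-\Sigma'\rangle\le\tfrac n2K^2\|\Omega-\Omega'\|_F^2 .
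$$
Let $h=\lfloor d_k/2\rfloor$ and $t=c_1\min\{1,\theta_k\}$, and put $\Omega_\sigma=I+t\,\iota_kM_\sigma$. The pairwise divergences are at most $Cnpt^2\le Cc_1^2d_k\log(ed_k)$.

At most $2^h\lfloor h/2\rfloor!$ permutations agree with a given one in $h/2$ or more places. For $h\ge64$, greedy selection therefore gives at least $(h/8)^{h/2}\ge h^{h/4}$ permutations with pairwise distances $\|M_\sigma-M_{\sigma'}\|_F^2\ge2h$. For small $c_1$, Fano's inequality gives normalized Frobenius risk at least $ct$, already for the off-diagonal part.

For $1\le h<64$, apply the two-point bound and Pinsker's inequality to $I$ and $\Omega_{\mathrm{id}}$. For $d_k=1$, apply them to $I$ and $(1+t)I$.

When $k=1$, the quantity $\min\{1,\theta_k\}$ is at least $r_k/3$, and we are done. Assume from now on that $k\neq1$.

*The term $N^{-1}$.* Apply Lemma 3.1. The target is $B$ under $\mathbb P$ and $B-t^2B^{-1}$ under $\mathbb Q$. We use three choices of $B$, and for each of them both priors lie in $\mathcal F$.

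- For $B=I$, the targets differ by $t^2I$. This gives the term in Theorem 2.2(a).
- For $B=I+M_{\mathrm{id}}/4$, the off-diagonal parts differ by $\frac4{15}t^2M_{\mathrm{id}}$. This gives the term in Theorem 2.3.
- Let $B$ be the identity plus weight $1/8$ on the edges $\{1,2\}$ and $\{2,3\}$. Then $B_{13}=0$ and $(B^{-1})_{13}=1/62$. Since $t^2/62=1/(6200N)$ and $\mathrm{TV}\le1/4$, this gives the testing statement.

*The term $\theta^3$.* If $d_1<d_0$, then $\theta^3\le C/N$. Otherwise apply Lemma 3.2. Under $\mathbb P_\pm$ we have $\Theta_k=\tau_\pm I$, so the risk is at least $a^3/4\ge c\min\{1,\theta^3\}$.

This proves Theorem 2.2(a) and the lower bounds in Theorem 2.3. The sharpness claim in Theorem 2.3 follows from Theorem 2.2(b), because $\theta^3\le1/N$ when $\log(ed_1)\le N^{1/3}$. ∎

### 5.3 Proof of Theorem 2.2(b)

If $\theta>1$, the estimator $I$ suffices, so assume $\theta\le1$. Split the sample into three batches of size at least $\lfloor n/3\rfloor$, with sample covariances $\widehat S_0,\widehat S_1,\widehat S_2$. We will estimate the function $g=g_{A_k}$ and then invert (4).

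**Step 1: a pilot estimator.** Let $\widetilde\Omega$ minimize $\max_l\|\pi_l(\widehat S_0-\Omega'^{-1})\|_{\max}$ over $\Omega'$ in the compact set $\mathcal F$. Put $\Delta=\Omega-\widetilde\Omega$ and $\varepsilon=\|\Delta\|_2$. Lemmas 5.1 and 5.3 give
$$
\mathbb E\varepsilon^3\le C\theta^3 .
$$
Let $\eta=1/(8K)$. The event $\mathcal E=\{\varepsilon\le\eta\}$ then fails with probability at most $C\theta^3$.

Let $\Pi=\mathrm{id}-\iota_k\pi_k$, so that $g(\lambda)=\tau\big((\lambda+\Pi\Omega)^{-1}\big)$. Define
$$
J=\big[\phi_{\min}(\pi_k\widetilde\Omega)-\eta,\ \phi_{\max}(\pi_k\widetilde\Omega)+\eta\big],\qquad R_\lambda=(\lambda+\Pi\widetilde\Omega)^{-1}.
$$
We always have $J\subset[0,2K]$ and $\|R_\lambda\|_2\le2K$ for $\lambda\in J$. On $\mathcal E$, the interval $J$ contains the spectrum of $\Theta_k$. Also on $\mathcal E$, since $\|\Pi\Delta\|_2\le2\eta$, the spectrum of $\lambda+\Pi\Omega$ lies in $[1/(2K),2K]$ for all $\lambda\in J$.

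**Step 2: expansion of $g$.** Condition on the first batch and suppose that $\mathcal E$ holds. Write $\widetilde\Sigma=\widetilde\Omega^{-1}$, $\mathcal G=\mathcal G_{\widetilde\Omega}$, and
$$
T=\mathcal G(\widetilde\Sigma-\Sigma).
$$
Matrix remainders below are measured in the operator norm. The resolvent expansion gives
$$
\widetilde\Sigma-\Sigma=\widetilde\Sigma\Delta\widetilde\Sigma-\widetilde\Sigma\Delta\widetilde\Sigma\Delta\widetilde\Sigma+O(\varepsilon^3).
$$
By Lemma 5.4, $T=\Delta+O(\varepsilon^2)$, and therefore
$$
\Delta=T+\mathcal G(\widetilde\Sigma T\widetilde\Sigma T\widetilde\Sigma)+O(\varepsilon^3). \tag{8}
$$

Define a linear form and a bilinear form on $\mathcal K$ by
$$
u_\lambda(Y)=-\tau(R_\lambda^2\,\Pi Y),
$$
$$
q_\lambda(Y,Y')=\tau\big(R_\lambda^2(\Pi Y)R_\lambda(\Pi Y')\big)+u_\lambda\big(\mathcal G(\widetilde\Sigma Y\widetilde\Sigma Y'\widetilde\Sigma)\big).
$$
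Expand $(R_\lambda^{-1}+\Pi\Delta)^{-1}$ to second order and substitute (8). Uniformly over $\lambda\in J$, this gives
$$
g(\lambda)=\tau(R_\lambda)+u_\lambda(T)+q_\lambda(T,T)+O(\varepsilon^3). \tag{9}
$$

Since $\mathcal G$ and $\Pi$ are self-adjoint,
$$
u_\lambda(\mathcal GM)=-p^{-1}\langle U(\widetilde\Omega,\lambda),M\rangle,\qquad U(\widetilde\Omega,\lambda):=\mathcal G\,\Pi(R_\lambda^2). \tag{10}
$$
Lemma 5.4 gives $\|U\|_2\le C$. It follows that
$$
|u_\lambda(Y)|\le\frac{C\|Y\|_F}{\sqrt p},\qquad|q_\lambda(Y,Y')|\le\frac{C\|Y\|_F\|Y'\|_F}{p}. \tag{11}
$$
The same bounds hold for the derivatives in $\lambda$, because $\partial_\lambda R_\lambda=-R_\lambda^2$.

**Step 3: estimation of $g$.** For $r=1,2$, put $T_r=\mathcal G(\widetilde\Sigma-\widehat S_r)$. Define
$$
\widehat g(\lambda)=\tau(R_\lambda)+u_\lambda(T_1)+q_\lambda(T_1,T_2).
$$
Given the first batch, the errors $\xi_r=T_r-T$ are independent and centered. Write $\mathbb E'$ for the conditional expectation. Lemmas 5.1 and 5.4 give
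$$
\mathbb E'\langle Y,\xi_r\rangle^2\le\frac{C\|Y\|_F^2}n,\qquad\text{hence}\qquad\mathbb E'\|\xi_r\|_F^2\le\frac{C\dim\mathcal K}n\le\frac{Cd_1^2}n .
$$

By (9), $\widehat g-g=W+O(\varepsilon^3)$, where
$$
W(\lambda)=u_\lambda(\xi_1)+q_\lambda(\xi_1,T)+q_\lambda(T,\xi_2)+q_\lambda(\xi_1,\xi_2).
$$
Since $\|T\|_F\le C\sqrt p$, the first three terms have second moment at most $C/(np)$ by (11). For the last term, condition also on $\xi_2$:
$$
\mathbb E'q_\lambda(\xi_1,\xi_2)^2\le\frac{C\,\mathbb E'\|\xi_2\|_F^2}{np^2}\le\frac{Cd_1^2}{n^2p^2}=\frac C{N^2}.
$$
The same estimates apply to $\partial_\lambda W$. For an endpoint $\lambda_0$ of $J$, we have $\sup_J|W|\le|W(\lambda_0)|+\int_J|\partial_\lambda W|$. Therefore
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_J|\widehat g-g|\Big]\le C\big((np)^{-1/2}+N^{-1}+\theta^3\big). \tag{12}
$$

**Step 4: inversion.** Let $\widehat\Theta_k$ minimize $\|\widehat g(B)-\pi_k\widehat S\|_{\max}$ over symmetric $B$ of degree at most $D$ with spectrum in $J$. On $\mathcal E$, the matrix $\Theta_k$ is feasible, and every feasible $B$ satisfies $\|\widehat g(B)-g(B)\|_{\max}\le\sup_J|\widehat g-g|$. By (4) and the triangle inequality,
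$$
\|g(\widehat\Theta_k)-g(\Theta_k)\|_{\max}\le2\|\pi_k(\widehat S-\Sigma)\|_{\max}+2\sup_J|\widehat g-g| .
$$
Lemma 5.2(b), Lemma 5.1 and (12) bound the risk on $\mathcal E$ by $C(\theta_k+N^{-1}+\theta^3)$. Off $\mathcal E$ the error is at most $2K$, which contributes $C\theta^3$. ∎

## 6 Proof of preliminary results and remaining statements

### 6.1 Proof of Lemma 5.1

Let $Z$ have independent centered coordinates with $\psi_2$ norms at most $C_0$. The Hanson–Wright inequality [16, Theorem 1.1] states that
$$
\mathbb P(|Z^TWZ-\mathbb EZ^TWZ|>t)\le2\exp\big(-c\min\{t^2/\|W\|_F^2,\ t/\|W\|_2\}\big).
$$
For a batch of size $n'$, apply it with $W=I_{n'}\otimes\Sigma^{1/2}M\Sigma^{1/2}/n'$. Integrating the tail gives the variance bound.

An entry of $\pi_l(\widehat S-\Sigma)$ corresponds to $M=\iota_l(e_ie_j^T)/m_l$, for which $\|M\|_F^2=\|M\|_2=1/m_l$. A union bound over the $d_l^2$ entries, followed by integration, gives the last claim. ∎

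### 6.2 Proof of Lemma 5.2

We may assume that $J$ is not a single point. In the eigenbases of $B$ and $B'$, the map $\mathcal H$ multiplies entries by
$$
H(\lambda,\lambda')=\frac1m\sum_j\frac1{(\lambda+a_j)(\lambda'+a_j)}.
$$
On $J^2$, we have $H\ge1/(4K^2)$, and each derivative of $H$ is bounded in terms of $K$ and its order.

Let $\chi_i$ be the Chebyshev polynomials rescaled to $J$, so that $|\chi_i|\le1$ on $J$. Substitute cosines and integrate by parts twice in each variable. This gives
$$
\frac1{H(\lambda,\lambda')}=\sum_{i,j\ge0}b_{ij}\chi_i(\lambda)\chi_j(\lambda'),\qquad|b_{ij}|\le\frac C{(1+i)^2(1+j)^2}.
$$
Consequently,
$$
Y=\sum_{i,j}b_{ij}\,\chi_i(B)\,\mathcal H(Y)\,\chi_j(B'), \tag{13}
$$
which proves (a).

For (b), take $Y=B'-B$. Then $E:=\mathcal H(Y)=g_A(B)-g_A(B')$, and $\|E\|_2\le4K^2\|Y\|_2$. A row of $\chi_i(B)$ has Euclidean norm at most one and at most $(D+1)^i$ nonzero entries. Its $\ell_1$ norm is therefore at most $(D+1)^{i/2}$, and the same holds for $B'$.

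In (13), bound the terms with $i,j\le r$ entrywise and the others in operator norm:
$$
\|Y\|_{\max}\le C(D+1)^r\|E\|_{\max}+\frac Cr\|Y\|_2 .
$$
Since $Y$ has degree at most $2D$, we also have $\|Y\|_2\le(2D+1)\|Y\|_{\max}$. Choose $r=\lceil2C(2D+1)\rceil$ and absorb the last term. ∎

### 6.3 Proof of Lemma 5.3

Let $\zeta$ be the maximum on the right side, and let $\Delta=\Omega'-\Omega$. Write $\Delta=\sum_l\iota_l\Delta_l$ with $\Delta_2,\dots,\Delta_L$ traceless. The summands are orthogonal, and $|\Delta_l|_1\le\sqrt{(2D+1)d_l}\,\|\Delta_l\|_F$. Hence
$$
K^{-2}\|\Delta\|_F^2\le\operatorname{tr}(\Delta\Sigma\Delta\Sigma')=\langle\Delta,\Sigma-\Sigma'\rangle\le\zeta\sum_lm_l|\Delta_l|_1\le C\zeta\sqrt p\,\|\Delta\|_F .
$$
Thus $\|\Delta\|_F\le C\zeta\sqrt p$.

Fix $k$, and write $\Omega=\Theta\oplus A$ and $\Omega'=\Theta'\oplus A'$ as in Section 2.1. By symmetry, we may assume $\phi_{\min}(A)\ge\phi_{\min}(A')$. Let $J$ be the convex hull of the spectra of $\Theta$ and $\Theta'$. Then $\lambda+A$ has spectrum in $[1/K,2K]$ for every $\lambda\in J$.

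For $\lambda$ in the spectrum of $\Theta'$, the resolvent identity gives
$$
|g_A(\lambda)-g_{A'}(\lambda)|\le\frac{K^2\|A-A'\|_F}{\sqrt{m_k}}\le\frac{K^2\|\Delta\|_F}{\sqrt p}\le C\zeta .
$$
Together with (4), this shows that $\|g_A(\Theta)-g_A(\Theta')\|_{\max}\le C\zeta$. Lemma 5.2(b) gives $\|\Theta-\Theta'\|_2\le C\zeta$. This holds for every $k$, so (3) completes the proof. ∎

### 6.4 Proof of Lemma 5.4

The operator $\mathcal I_\Omega$ is self-adjoint on $\mathcal K$, and $\langle Y,\mathcal I_\Omega Y\rangle\ge K^{-2}\|Y\|_F^2$. This proves everything except the operator norm bound.

We may take $M$ symmetric. Let $Y=\mathcal G_\Omega M$, and write $Y=Y_k\oplus Y_-$ with $Y_k=\pi_kY$. Applying $\pi_k$ to $P(\Sigma Y\Sigma)=PM$ gives
$$
\mathcal H(Y_k)+f(\Theta_k)=\pi_kM,\qquad f(\lambda)=m_k^{-1}\operatorname{tr}\big(Y_-(\lambda+A_k)^{-2}\big).
$$
Here $\mathcal H$ is formed with $A=A_k$ and $B=B'=\Theta_k$. On the spectrum of $\Theta_k$,
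$$
|f|\le\frac{K^2\|Y_-\|_F}{\sqrt{m_k}}\le\frac{K^2\|Y\|_F}{\sqrt p}\le K^4\|M\|_2 .
$$
Lemma 5.2(a) gives $\|Y_k\|_2\le C\|M\|_2$ for every $k$. Now apply (3). ∎

### 6.5 Extension to $n\le2$: proof of Theorem 2.2(c)

Again assume $\theta\le1$. Compute the pilot from the full sample, and use only the first-order correction
$$
\widehat g(\lambda)=\tau(R_\lambda)+u_\lambda\big(\mathcal G(\widetilde\Sigma-\widehat S)\big).
$$
Put $X(M)=p^{-1}\langle M,\widehat S-\Sigma\rangle$. On $\mathcal E$, (9) and (10) give
$$
\widehat g(\lambda)-g(\lambda)=X\big(U(\widetilde\Omega,\lambda)\big)+O(\varepsilon^2).
$$
The pilot now depends on $\widehat S$, so we need a uniform bound.

Let $\mathcal D$ be the set of $(\Omega',\lambda)\in\mathcal F\times[0,2K]$ for which $\lambda+\Pi\Omega'$ and $\lambda+\Pi\Omega$ both have smallest eigenvalue at least $1/(2K)$. On $\mathcal D$, put $V(\Omega',\lambda)=U(\Omega',\lambda)-U(\Omega,\lambda)$. We have
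$$
\mathcal G_{\Omega'}-\mathcal G_{\Omega''}=\mathcal G_{\Omega'}(\mathcal I_{\Omega''}-\mathcal I_{\Omega'})\mathcal G_{\Omega''}.
$$
By this identity, the resolvent identity and Lemma 5.4, the map $V$ is $C$-Lipschitz for the operator norm. Also $\|V(\Omega',\lambda)\|_2\le C\|\Omega'-\Omega\|_2$.

There are at most $\prod_l(d_l+1)^{Dd_l}$ support patterns, and each has at most $Cd_1$ free parameters. Since $n\le2$, we have $\theta^{-2}\le N\le2d_1^{L-1}$. So $\mathcal D$ contains a $\theta^2$-net whose log-cardinality is at most $Cd_1\log(ed_1)=Cnp\theta^2$.

Let $\Xi$ be the maximum of $|X(V)|/\|V\|_2$ over this net, with $0/0=0$. Lemma 5.1 and a union bound give $\mathbb E\,\Xi^2\le C\theta^2$. Passing to the nearest point of the net, we obtain on $\mathcal E$
$$
\sup_{\lambda\in J}|X(V(\widetilde\Omega,\lambda))|\le C(\varepsilon+\theta^2)\,\Xi+C\theta^2\tau(\widehat S+\Sigma).
$$
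The right side has expectation at most $C\theta^2$.

The remaining term $X(U(\Omega,\lambda))$ has deterministic coefficients. Consider its supremum over the fixed interval of $\lambda$ with $(\Omega,\lambda)\in\mathcal D$. The derivative argument in Step 3 bounds the expectation of this supremum by $C(np)^{-1/2}$. Thus (12) holds with right side $C((np)^{-1/2}+\theta^2)$. Step 4 applies unchanged. ∎

### 6.6 Proof of Corollary 2.4

Since $np=Nd_1$, we have $(N\theta_k)^2=Nd_k\log(ed_k)/d_1$. So (5) is equivalent to $N^{-1}=O(\theta_k)$, which is necessary by Theorem 2.2(a).

Conversely, $d_k\le N$ because $k\ne1$. Hence (5) implies $d_1=O(N^3)$, and then $\theta^3=O(1/N)$. Theorem 2.2(b) gives risk $O(\theta_k)$. ∎

### 6.7 Proof of Theorem 2.5

Put $M_l=0$ for $l\notin\{1,k\}$. Write $V_l=\iota_lM_l$ and $\mathcal G=\mathcal G_\Omega$. Call an entry in mode $l$ *active* if it lies in the support of $I+M_l$.

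Let $\mathcal B$ be the algebra spanned by Kronecker products whose factors are supported on active entries. Put $\mathcal K_0=\mathcal K\cap\mathcal B$, with orthogonal projection $P_0$. We have $\Sigma\in\mathcal B$ and $P\mathcal B\subset\mathcal K_0$. So $\mathcal I_\Omega$ is a bijection of $\mathcal K_0$, and $\mathcal G\mathcal B\subset\mathcal K_0$.

By Lemma 5.1, for large $\gamma_0$ the following bounds hold together with probability at least $1-1/p$:
$$
\|\pi_l(\widehat S-\Sigma)\|_{\max}\le\rho_l\ \text{ for all }l,\qquad\frac{|\langle\mathcal GV_k,\widehat S-\Sigma\rangle|}p\le C\sqrt{\frac{\log p}{np}} . \tag{14}
$$
We work on this event.

*Construction of the solution.* Let
$$
E=P_0(\widehat S-\Sigma)+\rho_1V_1+\rho_kV_k .
$$
The matrix $\pi_lE$ agrees with $\pi_l(\widehat S-\Sigma)+\rho_lM_l$ on active entries and vanishes elsewhere. Hence $\|E\|_2\le C\rho$ by (3). Consider the map
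$$
\Delta\longmapsto\mathcal G\big(-E+\Sigma\Delta\Sigma\Delta(\Omega+\Delta)^{-1}\big).
$$
By Lemma 5.4, for a suitable $C_1$ and small $c_0$, it sends the ball $\{\Delta\in\mathcal K_0:\|\Delta\|_2\le C_1\rho\}$ continuously into itself. Brouwer's theorem gives a fixed point $\Delta$, which satisfies
$$
P\big((\Omega+\Delta)^{-1}\big)=P\Sigma+E,\qquad\|\Delta+\mathcal GE\|_2\le C\rho^2. \tag{15}
$$

By (15), the matrix $\pi_l\big((\Omega+\Delta)^{-1}-\widehat S\big)$ equals $\rho_lM_l$ on active entries. Elsewhere it equals $-\pi_l(\widehat S-\Sigma)$, whose entries have absolute value at most $\rho_l$. For small $c_0$, the matrix $\Omega+\Delta$ is positive definite and its matching edges have positive weights. These are the optimality conditions for the strictly convex problem (2). So $\widehat\Omega=\Omega+\Delta$.

*Computation of the bias.* The matrices $V_1$ and $V_k$ are commuting involutions, and $P(V_1V_k)=0$. Evaluating on their four joint eigenspaces gives
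$$
\Sigma^2=\tfrac1{18}(29I-16V_1-16V_k+11V_1V_k).
$$
So $\mathcal I_\Omega$ preserves the span of $I,V_1,V_k$, where it has matrix
$$
\frac1{18}\begin{pmatrix}29&-16&-16\\-16&29&11\\-16&11&29\end{pmatrix}.
$$
Solving the linear system gives $\mathcal GV_k=(32I-7V_1+65V_k)/72$. By (15) and self-adjointness,
$$
\frac{\langle M_k,\widehat\Psi_k-\Psi_k\rangle}{d_k}=\frac{\langle V_k,\Delta\rangle}p=\frac{7\rho_1-65\rho_k}{72}-\frac{\langle\mathcal GV_k,\widehat S-\Sigma\rangle}p+O(\rho^2).
$$
With (14), this proves (6).

Under the additional assumptions, $\rho=\rho_1$ and $\rho_k\le\rho_1/20$, so the leading term is at least $\rho_1/20$. The right side of (6) is at most $C(c_0+1/\gamma_0)\rho_1$. This is at most $\rho_1/100$ when $c_0$ is small and $\gamma_0$ is large. Since $\|M_k\|_F=\sqrt{d_k}$, the Cauchy–Schwarz inequality gives the last claim. ∎

## 7 Conclusion

For Kronecker sums with bounded order, degrees and spectrum, and at least three replicates, the fiber count $nm_k$ is the effective sample size of a shorter mode exactly in the range (5). Beyond that range, weak edges in the longest mode limit every estimator. TeraLasso with the usual penalties can be held to the sample size $nm_{\min}$ even inside the range.

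Several questions are not settled here. For $n\le2$, our bounds differ by up to a logarithmic factor. When $\log d_{\max}\gg N^{1/3}$, we have not determined the rate for the off-diagonal entries alone. We have not tracked the dependence on $L$, $D$ and $K$, and we do not give a polynomial-time estimator that attains the rate.
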